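\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,xspace,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\rcenter}{\textsc{Binary Constrained $k$-Center}\xspace}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\hd}{d_H}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

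\title{The fixed-parameter approximation threshold for\\ low-rank binary matrices in column-sum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a binary $m\times n$ matrix $\bA$, we want a binary matrix $\bB$ of rank at most $r$ that minimizes the column-sum norm $\|\bA-\bB\|_1$. The approximation scheme of Fomin, Golovach, Panolan, and Simonov for this problem has $r$ in the exponent of $n$. We determine the best ratio achievable in time $f(r)(mn)^{\OO(1)}$. It is exactly $2$: a randomized algorithm attains $2$, and every smaller constant is W[1]-hard. More generally, on instances whose optimum is at least $(\ln n)/\lambda$, the threshold is the largest $a\in[1,2]$ with $a\ln a+(2-a)\ln(2-a)\le\lambda$. Every larger ratio is achievable in linear time $f(r)\cdot mn$, and every smaller one is W[1]-hard. The results hold for both GF(2)-rank and Boolean rank.
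\end{abstract}

\section{Introduction}\label{sec:intro}

A low-rank approximation of a binary matrix describes each column as a combination of a few binary patterns. Its quality can be measured by the total number of wrong entries, or by the number of wrong entries in the worst column. The second measure is the \emph{column-sum norm} of the error, where $\|\mathbf{M}\|_1=\max_j\sum_i|m_{ij}|$. Fomin, Golovach, Panolan, and Simonov~\cite{FGPS} introduced the corresponding problem: for a binary $m\times n$ matrix $\bA$ and a positive integer $r$,
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{minimize } \|\bA-\bB\|_1\\
&\text{subject to } \bB\in\{0,1\}^{m\times n},\ \operatorname{rank}(\bB)\le r.
\end{aligned}
\end{equation}
The rank is either the rank over GF(2) or the Boolean rank, and all our theorems hold for both. We write $\opt$ for the optimum of \eqref{eq:problem}.

For the total number of errors, a $(1+\varepsilon)$-approximation can be found in time $f(r,\varepsilon)(mn)^{\OO(1)}$ \cite{Ban,FGLPS}. For \eqref{eq:problem}, the scheme of \cite{FGPS} takes time $m^{\OO(1)}n^{\OO(2^{4r}\varepsilon^{-4})}$. As explained there, $\varepsilon$ has to appear in the exponent even for $r=1$, unless FPT${}={}$W[1]. That argument says nothing about a fixed accuracy and a growing rank. So we ask:

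\begin{quote}
\emph{How well can \eqref{eq:problem} be approximated when the rank is kept out of the exponent?}
\end{quote}

The answer depends on how the optimum compares with $\ln n$. With $0\ln0=0$, let
\[
g(a)=a\ln a+(2-a)\ln(2-a)\quad(1\le a\le2),
\qquad
\alpha(\lambda)=\max\{a\in[1,2]\colon g(a)\le\lambda\}.
\]
The function $\alpha$ grows from $\alpha(0)=1$ to $\alpha(\ln4)=2$ and is constant afterwards. Since $g(1)=g'(1)=0$ and $g''\ge2$, we have $\alpha(\lambda)\le1+\sqrt\lambda$. Our randomized algorithms succeed with probability at least $2/3$, which can be amplified by repetition.

\begin{theorem}\label{thm:curve}
For every $\varepsilon\in(0,1)$, a randomized algorithm finds in time $2^{\OO(2^{4r}\varepsilon^{-3})}\cdot mn$ a binary matrix $\bB$ of rank at most $r$ with
\[
\|\bA-\bB\|_1\le\Bigl(\alpha\Bigl(\frac{\ln n}{\opt}\Bigr)+\varepsilon\Bigr)\opt .
\]
\end{theorem}

The right-hand side is read as $0$ when $\opt=0$. The ratio is always at most $2+\varepsilon$. It is at most $1+2\varepsilon$ when $\opt\ge\varepsilon^{-2}\ln n$, so such instances have a linear-time approximation scheme. Slightly more time gives ratio exactly $2$.

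\begin{theorem}\label{thm:two}
For every $\gamma\in(0,1)$, problem \eqref{eq:problem} has a randomized $2$-approximation algorithm with running time $2^{(2^r/\gamma)^{\OO(1)}}\cdot mn^{1+\gamma}$.
\end{theorem}

Neither the constant $2$ nor any value of the function $\alpha$ can be improved.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Fix $\lambda>0$ and $1\le a<\alpha(\lambda)$. Given $\bA$, $r$, and an integer $d$ with $\ln n\le\lambda d$, it is W[1]-hard, with parameter $r$, to distinguish $\opt=d$ from $\opt>ad$.
\end{restatable}

Thus an $a$-approximation in time $f(r)(mn)^{\OO(1)}$ for the instances with $\ln n\le\lambda\cdot\opt$ would make \textsc{Clique} fixed-parameter tractable. A randomized one would give a randomized fixed-parameter algorithm for \textsc{Clique}.

\paragraph*{Related work.}
The closest work is \cite{FGPS}, from which we take the problem and its encoding as constrained clustering. The encoding originates in \cite{FGLPS}. We are not aware of an earlier study of the ratio achievable for \eqref{eq:problem} in fixed-parameter time.

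Problem \eqref{eq:problem} generalizes binary \textsc{Closest String}. Randomized rounding for that problem goes back to Ben-Dor et al.~\cite{BenDor}, and Chernoff bounds show that it is nearly optimal when the optimum is much larger than $\log n$. Approximation schemes were given by Li, Ma, and Wang~\cite{LMW} and by Ma and Sun~\cite{MaSun}. Cygan et al.~\cite{Cygan} ruled out an efficient scheme. Their gap necessarily tends to $1$, because every fixed ratio above $1$ is achievable for \textsc{Closest String} in polynomial time. Fischer and Habib~\cite{FH} recently solved the problem exactly in time $4^{\opt}(mn)^{\OO(1)}$, matching a conditional lower bound of Abboud et al.~\cite{Abboud}. In particular, \textsc{Closest String} is solvable in randomized polynomial time when $n\ge4^{\opt}$, which is exactly the range where our threshold equals $2$.

Euclidean $k$-center has a fixed-parameter approximation scheme due to B\u{a}doiu, Har-Peled, and Indyk~\cite{BHI}, who repeatedly pick an uncovered point and guess its cluster. Abbasi et al.~\cite{Abbasi} extended this method to many metrics and objectives. We use the same kind of branching. Theorem~\ref{thm:hard} shows that no such scheme is to be expected for constrained binary centers.

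Our lower bound starts from the ``Baby PIH'' theorem of Guruswami, Ren, and Sandeep~\cite{GRS}, which builds on the work of Barto and Kozik~\cite{BK}. We need a form of it in which no two out of many provers agree. This type of soundness is due to Feige~\cite{Feige}, and Manurangsi~\cite{Man} proved a parameterized version under Gap-ETH. A list version suffices here, and we derive it from \cite{GRS}, so no stronger hypothesis is required.

\paragraph*{Our approach.}
The algorithms have three steps.

\medskip\noindent\textbf{Step 1.} We pass to the clustering problem \rcenter of \cite{FGPS}, estimate its optimum, and solve it exactly if the optimum is bounded in terms of the parameters.

\medskip\noindent\textbf{Step 2.} We allow fractional centers. This relaxation is not convex, since the clusters are unknown. Still, a search tree of bounded size finds fractional centers whose cost exceeds $\opt$ by an arbitrarily small factor. It replaces the dimension reduction of \cite{FGPS}, which is one of the places where the rank enters the exponent.

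\medskip\noindent\textbf{Step 3.} We round the positions independently. To find the exact loss, we bound the mutual information between a rounded center and the input vector farthest from it, in the manner of Russo and Zou~\cite{RZ}. An inequality about two correlated bits then produces the function $g$.

\medskip
The worst case for Step 3 is a center equal to $1/2$ in $2d$ positions. Its distance to a binary vector on these positions is $d$, and after rounding the distance reaches $ad$ with probability roughly $e^{-g(a)d}$. The lower bound builds instances in which, unless a W[1]-hard problem is solved, some center behaves like a random string of length about $2d$.

We now state the three steps precisely.

\medskip\noindent\textbf{Step 1: Constrained centers.}
Let $[m]=\{1,\dots,m\}$. For $\bx,\bz\in[0,1]^m$ and $P\subseteq[m]$, put $\hd^P(\bx,\bz)=\sum_{j\in P}|\bx[j]-\bz[j]|$, and let $\hd=\hd^{[m]}$. On binary vectors, $\hd$ is the Hamming distance.

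\medskip
\noindent\fbox{\begin{minipage}{.96\textwidth}
\rcenter\\
\textbf{Input:} $J=(X,k,\cR)$, where $X$ consists of $n$ vectors from $\{0,1\}^m$ and $\cR=(R_1,\dots,R_m)$ consists of nonempty relations $R_j\subseteq\{0,1\}^k$.\\
\textbf{Task:} A \emph{solution} is a tuple $C=(\bc_1,\dots,\bc_k)$ with $(\bc_1[j],\dots,\bc_k[j])\in R_j$ for all $j\in[m]$. Find one that minimizes $\cost(X,C)=\max_{\bx\in X}\min_{i\in[k]}\hd(\bx,\bc_i)$.
\end{minipage}}
\medskip

We again write $\opt$ for the optimum, and $\rho\le\min\{m,2^{2^k}\}$ for the number of distinct relations in $\cR$. Problem \eqref{eq:problem} is a special case with $k=2^r$ and $\rho=1$, see Section~\ref{sec:applications}. Hence Theorems~\ref{thm:curve} and~\ref{thm:two} follow from the next theorem. Running times refer to a word RAM with words of logarithmic length.

\begin{theorem}\label{thm:center}
For $\varepsilon,\gamma\in(0,1)$, there are randomized algorithms for \rcenter that find
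\begin{enumerate}
\item[(a)] a solution of cost at most $(\alpha(\ln n/\opt)+\varepsilon)\opt$ in time $2^{\OO(k^4\varepsilon^{-3})}\rho^{\OO(1)}mn$;
\item[(b)] a solution of cost at most $2\,\opt$ in time $2^{(2k/\gamma)^{\OO(1)}}\rho^{\OO(1)}mn^{1+\gamma}$.
\end{enumerate}
\end{theorem}

The preprocessing uses standard methods.

\begin{restatable}{lemma}{lemsmall}\label{lem:small}
For an instance of \rcenter, one can
\begin{enumerate}
\item[(a)] compute $\Delta$ with $\opt\le\Delta\le(k+2)\opt$ in time $2^{\OO(k\log2k)}mn$;
\item[(b)] given an integer $d\ge0$, find a solution of cost at most $d$, or report that there is none, in time $(2^k(d+1))^{\OO(k^2(d+1))}mn$.
\end{enumerate}
\end{restatable}

\medskip\noindent\textbf{Step 2: Fractional centers.}
We relax each relation to its convex hull.

\begin{definition}
A \emph{fractional solution} is a tuple $Z=(\bz_1,\dots,\bz_k)$ of vectors in $[0,1]^m$ such that each $(\bz_1[j],\dots,\bz_k[j])$ is a convex combination of tuples in $R_j$. For $I\subseteq[k]$, the pair $(Z,I)$ is a \emph{$\mu$-cover} if every $\bx\in X$ has $\hd(\bx,\bz_i)\le\mu$ for some $i\in I$. A position $j$ is \emph{$\tau$-balanced} in $\bz$ if $|\bz[j]-1/2|\le\tau$.
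\end{definition}

\begin{restatable}{lemma}{lemfrac}\label{lem:frac}
Let $d\in[m]$, and let $1/\delta$ be a positive integer.
\begin{enumerate}
\item[(a)] A deterministic algorithm runs in time $2^{\OO(k\delta^{-2}\log(2k/\delta))}\rho^{\OO(1)}mn$ and, if $\opt\le d$, returns a $(1+3\delta)d$-cover $(Z,I)$ together with the convex combinations defining $Z$.
\item[(b)] Suppose also that $\delta=\tau^3$ for a rational $\tau$ with $1/d\le\tau\le1/18$. With an extra factor $2^{11k\tau d}$ in the running time, one can ensure that each $\bz_i$ with $i\in I$ has at most $2(1-\tau)d$ positions that are $\tau$-balanced.
\end{enumerate}
\end{restatable}

Part (b) keeps the centers away from the worst case described above. It is needed only for the exact ratio $2$.

\medskip\noindent\textbf{Step 3: Rounding.}
To \emph{round} $Z$, we draw for each $j$, independently, a tuple of $R_j$ with the probabilities given by the convex combination at $j$. The result is always a solution.

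\begin{restatable}{lemma}{lemround}\label{lem:round}
Let $(Z,I)$ be a $\mu$-cover with $\mu>0$, and let $C$ be obtained by rounding $Z$. Then $\cost(X,C)\le M+2\sqrt{k\mu}$ with probability at least $3/4$, for each of the following choices of $M$:
\begin{enumerate}
\item[(a)] $M=\alpha(\ln n/\mu)\cdot\mu$;
\item[(b)] $M=(2\mu+4\tau^2s)/(1+4\tau^2)$, if each $\bz_i$ with $i\in I$ has at most $s$ positions that are $\tau$-balanced.
\end{enumerate}
\end{restatable}

In the algorithms, the sampling probabilities are rounded to $k+\log_2m+\OO(1)$ bits. This changes the distribution of $C$ by at most $1/12$ in total variation and leaves a success probability of at least $2/3$.

\paragraph*{Putting together.}
We derive Theorem~\ref{thm:center} from the three lemmas. Both algorithms generate several solutions and return the cheapest.

For (a), let $\delta=1/\lceil17/\varepsilon\rceil$. Run Lemma~\ref{lem:small}(b) for all $d\le k/\delta^2$. This takes time $2^{\OO(k^4\varepsilon^{-3})}mn$ and finds an optimal solution unless $\opt>k/\delta^2$, which we now assume. Compute $\Delta$ by Lemma~\ref{lem:small}(a). For each positive value
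\[
d=\min\{m,\lfloor\Delta(1+\delta)^{-s}\rfloor\},\qquad s=0,1,\dots,\lfloor\log_{1+\delta}(k+2)\rfloor,
\]
run Lemma~\ref{lem:frac}(a) and round the cover, if one is returned. This stays within the claimed time. One of these values satisfies $\opt\le d\le(1+\delta)\opt$. For it, $\mu=(1+3\delta)d$ lies between $\opt$ and $(1+7\delta)\opt\le2\,\opt$. Since $\alpha$ is nondecreasing and at most $2$, Lemma~\ref{lem:round}(a) bounds the cost by
\[
\alpha(\ln n/\opt)(1+7\delta)\opt+2\sqrt{\delta^2\opt\cdot2\,\opt}\le\bigl(\alpha(\ln n/\opt)+17\delta\bigr)\opt .
\]

For (b), first run (a) with $\varepsilon=1/20$. As $g(1.95)>1$, this gives ratio $2$ when $\opt\ge\ln n$. Next let $\tau=1/\lceil20k/\gamma\rceil$ and $\delta=\tau^3$, and run Lemma~\ref{lem:small}(b) for all $d\le9k/\delta^2$. Finally, for each $d\in[m]$ with $9k/\delta^2<d<\ln n$, run Lemma~\ref{lem:frac}(b) and round. There are at most $\ln n\le(2/\gamma)n^{\gamma/2}$ such values, and each has $2^{11k\tau d}\le n^{\gamma/2}$, so the running time is as claimed.

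If $9k/\delta^2<\opt<\ln n$, then one of these values is $d=\opt$. Apply Lemma~\ref{lem:round}(b) with $\mu=(1+3\delta)d$ and $s=2(1-\tau)d$. We have
\[
M=2d-\frac{2\delta d}{1+4\tau^2}\le2d-\delta d
\qquad\text{and}\qquad
2\sqrt{k\mu}\le3\sqrt{kd}\le\delta d,
\]
so the cost is at most $2d$. This proves Theorem~\ref{thm:center}.

\medskip
Sections~\ref{sec:small}--\ref{sec:round} prove the three lemmas. Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:applications} returns to matrices and related problems.

\section{Proof of Lemma~\ref{lem:small}}\label{sec:small}

Part (a) uses the farthest-first traversal of Gonzalez~\cite{Gon}. Part (b) adapts the search tree of Gramm, Niedermeier, and Rossmanith~\cite{GNR}.

\lemsmall*

\begin{proof}
(a) Choose $\by_1\in X$ arbitrarily. For $s=2,\dots,k+1$, let $\by_s\in X$ be farthest from $\{\by_1,\dots,\by_{s-1}\}$, and let $\Delta_1$ be the last of these distances. The chosen vectors have pairwise distances at least $\Delta_1$, and two of them share a nearest center in an optimal solution. Hence $\Delta_1\le2\,\opt$.

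Let $\Delta_2$ be the minimum of $\sum_{s\in[k]}\hd(\by_s,\bc_{\phi(s)})$ over all solutions $C$ and maps $\phi\colon[k]\to[k]$. For fixed $\phi$, the minimum can be computed separately at each position. Clearly $\Delta_2\le k\,\opt$, and the triangle inequality gives $\opt\le\Delta_1+\Delta_2$. We return $\Delta_1+\Delta_2$.

(b) A node of the search tree holds a solution $C$, a set $I\subseteq[k]$, and vectors $\by_i\in X$ for $i\in I$. At the root, $I=\emptyset$ and $C$ is arbitrary. If $\cost(X,C)\le d$, we return $C$. Otherwise we take $\bx\in X$ at distance more than $d$ from all centers and branch over $i\in[k]$.
\begin{itemize}
\item If $i\notin I$, add $i$ to $I$, put $\by_i=\bx$, and \emph{reset} $C$ to a solution minimizing $\sum_{i'\in I}\hd(\by_{i'},\bc_{i'})$.
\item If $i\in I$, select $d+1$ positions where $\bx$ and $\bc_i$ differ. Branch over a selected position $j$ and a tuple of $R_j$, and \emph{overwrite} position $j$ of $C$ with this tuple.
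\end{itemize}
We stop at depth $k(2kd+1)$, which gives the running time.

Suppose that $C^*=(\bc_1^*,\dots,\bc_k^*)$ has cost at most $d$. Follow a branch that always picks $i$ with $\hd(\bx,\bc_i^*)\le d$. After a reset, $\sum_{i'\in I}\hd(\bc_{i'},\bc_{i'}^*)\le2kd$. At an overwrite, some selected position $j$ has $\bc_i^*[j]=\bx[j]\ne\bc_i[j]$, and copying position $j$ from $C^*$ decreases this sum. The branch therefore has at most $k$ resets, each followed by at most $2kd$ overwrites. It can be continued whenever the cost exceeds $d$, so it reaches a solution of cost at most $d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:frac}}\label{sec:frac}

We measure progress in the Euclidean norm. The obstacle is that the affine function $\bz\mapsto\hd(\bx,\bz)$ has a gradient of length $\sqrt m$, which may be huge compared with $\sqrt d$. We therefore guess the approximate distance from each center to one vector $\by$ of its cluster. For any other vector $\bx$ of that cluster, the difference
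\begin{equation}\label{eq:difference}
\hd(\bx,\bz)-\hd(\by,\bz)=\sum_{j\in[m]}(\bx[j]-\by[j])-2\langle\bx-\by,\bz\rangle
\end{equation}
depends on at most $2d$ entries of $\bz$.

\lemfrac*

\begin{proof}
We build a search tree. A node holds a set $I\subseteq[k]$, an \emph{anchor} $\by_i\in X$ for each $i\in I$, and a polytope $K$ of fractional solutions. At the root, $I=\emptyset$ and $K$ contains all fractional solutions. A child adds linear inequalities on a variable point $Z'=(\bz_1',\dots,\bz_k')$ of $K$. Children with an empty polytope are discarded. At each node we compute a point $Z\in K$ minimizing
\[
\Phi(Z)=\sum_{i\in I}\|\bz_i-\by_i\|_2^2 .
\]
For $i\in I$ and a vector $\bv\in\{-1,0,1\}^m$ with at most $2d$ nonzero entries, the \emph{cut} $(i,\bv)$ is the inequality
\[
\langle\bv,\bz_i'\rangle\ge\bigl\lceil\langle\bv,\bz_i\rangle+\delta d\bigr\rceil .
\]
The ceiling keeps the numbers short. It makes no difference when $\bz_i'$ is binary.

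We apply the first rule below whose condition holds. Rule 1 is used only in part (b).

\medskip\noindent\textbf{Rule 1.} Suppose that some $\bz_i$ with $i\in I$ has more than $2(1-\tau)d$ positions that are $\tau$-balanced. Let $Q$ consist of $\lfloor2(1-\tau)d\rfloor+1\le2d$ of them, and choose $Q_0\subseteq Q$ of size $\lceil10\tau d\rceil\le11\tau d$.
\begin{itemize}
\item Create a child with the cut $(i,\bv)$, where $\bv[j]=2\by_i[j]-1$ for $j\in Q$ and $\bv[j]=0$ elsewhere.
\item For each $\bw\in\{0,1\}^{Q_0}$, create a \emph{fixing child} for $i$ with the inequalities
\[
\hd^{Q_0}(\bw,\bz_i')\le0,\qquad \hd^{[m]\setminus Q}(\by_i,\bz_i')\le4\tau d .
\]
\end{itemize}

\noindent\textbf{Rule 2.} Suppose that some $\bx\in X$ has $\hd(\bx,\bz_i)>(1+3\delta)d$ for all $i\in I$. Fix one such $\bx$.
\begin{itemize}
\item For each $i\notin I$ and $s\in[1/\delta]$, create a child that adds $i$ to $I$, puts $\by_i=\bx$, and imposes
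\begin{equation}\label{eq:anchor}
(s-1)\delta d\le\hd(\by_i,\bz_i')\le s\delta d .
\end{equation}
\item For each $i\in I$ with $\hd(\bx,\by_i)\le2d$, create a child with the cut $(i,\bx-\by_i)$.
\end{itemize}

If no rule applies, then $(Z,I)$ has the required properties and we return it.

\begin{claim}\label{cl:depth}
A path from the root contains at most $2k/\delta^2$ cuts and at most $k$ fixing children. Hence the tree has depth at most $h=2k+2k/\delta^2$.
\end{claim}

\begin{proof}
By \eqref{eq:anchor}, every $Z'\in K$ has $\|\bz_i'-\by_i\|_2^2\le\hd(\by_i,\bz_i')\le d$ for $i\in I$. So $0\le\min_K\Phi\le kd$. This minimum never decreases along a path, because $K$ shrinks and $\Phi$ can only gain nonnegative terms.

Let $Z'\in K$ satisfy a cut $(i,\bv)$. By the Cauchy--Schwarz inequality, $\|\bz_i'-\bz_i\|_2^2\ge\delta^2d/2$. Since $Z$ minimizes $\Phi$ on the convex set $K$, we have $\langle\nabla\Phi(Z),Z'-Z\rangle\ge0$. Therefore
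\[
\Phi(Z')\ge\Phi(Z)+\sum_{i'\in I}\|\bz_{i'}'-\bz_{i'}\|_2^2\ge\Phi(Z)+\delta^2d/2,
\]
which bounds the number of cuts.

Now let $Z'$ satisfy the inequalities of a fixing child for $i$. No position in $Q_0$ is $\tau$-balanced in $\bz_i'$. Each $\tau$-balanced position outside $Q$ contributes at least $1/2-\tau\ge4/9$ to $\hd^{[m]\setminus Q}(\by_i,\bz_i')$, so there are at most $9\tau d$ of them. The total number is at most
\[
|Q|-|Q_0|+9\tau d\le2(1-\tau)d+1-\tau d\le2(1-\tau)d .
\]
Thus Rule 1 is never applied to $i$ again on this path. Finally, a path adds at most $k$ anchors.
\end{proof}

\begin{claim}\label{cl:keep}
Let $C^*=(\bc_1^*,\dots,\bc_k^*)$ be a solution of cost at most $d$. If $C^*\in K$ and a rule is applied, then the polytope of some child contains $C^*$.
\end{claim}

\begin{proof}
In Rule 1 we have $\langle\bv,\bc_i^*-\bz_i\rangle=\hd^Q(\by_i,\bz_i)-\hd^Q(\by_i,\bc_i^*)$. If $C^*$ violates the cut, then
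\[
\hd^Q(\by_i,\bc_i^*)>\hd^Q(\by_i,\bz_i)-\delta d\ge(1/2-\tau)\cdot2(1-\tau)d-\delta d\ge(1-4\tau)d .
\]
By \eqref{eq:anchor}, $\hd(\by_i,\bc_i^*)\le d$. Hence $\hd^{[m]\setminus Q}(\by_i,\bc_i^*)\le4\tau d$, and the fixing child with $\bw=\bc_i^*|_{Q_0}$ keeps $C^*$.

In Rule 2, choose $i$ with $\hd(\bx,\bc_i^*)\le d$. If $i\notin I$, then $C^*$ satisfies \eqref{eq:anchor} for some $s$. If $i\in I$, then $\hd(\bx,\by_i)\le2d$, so the cut $(i,\bx-\by_i)$ is created. Both $Z$ and $C^*$ satisfy \eqref{eq:anchor}, and \eqref{eq:difference} gives
\[
2\langle\bx-\by_i,\bc_i^*-\bz_i\rangle
=\bigl(\hd(\bx,\bz_i)-\hd(\bx,\bc_i^*)\bigr)-\bigl(\hd(\by_i,\bz_i)-\hd(\by_i,\bc_i^*)\bigr)
>3\delta d-\delta d .
\]
So $C^*$ satisfies this cut.
\end{proof}

If $\opt\le d$, the two claims show that the search reaches a node at which no rule applies.

\paragraph*{Running time analysis.}
A node is identified by at most $h$ choices among $k/\delta+2$ options, together with at most $k$ strings $\bw$. So the tree has at most $(k/\delta+3)^h$ nodes in part (a), and at most $2^{11k\tau d}$ times as many in part (b).

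At a node there are at most $2h$ added inequalities. Each involves one center and has coefficients in $\{-1,0,1\}$. Call two positions equivalent if they have the same relation and the same coefficient in each of these inequalities. There are at most $9^h\rho$ classes, and by \eqref{eq:anchor} every anchor is constant on each class. Averaging a point of $K$ over the classes keeps it in $K$ and does not increase $\Phi$. We may therefore use one convex combination per class.

Finding $Z$ is then a convex quadratic program of encoding length $(2^h\rho)^{\OO(1)}\log 2m$. Such programs can be solved exactly in polynomial time~\cite{KTK}. To test the rules, we count the ones of each $\bx\in X$ in each class and compute the distances from these counts. Since $(\log2m)^{\OO(1)}=\OO(m)$, a node takes time $(2^h\rho)^{\OO(1)}mn$.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{sec:round}

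We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information, both with natural logarithms. Put $g(a)=0$ for $0\le a\le1$. Then $g$ is convex on $[0,2]$. The following lemma says how much information two bits must share in order to disagree more often than independent bits would.

\begin{lemma}\label{lem:bits}
Let $\zeta$ and $\xi$ be jointly distributed bits with means $p$ and $q$. Let $D=\Pr[\zeta\ne\xi]$ and $D'=p(1-q)+q(1-p)$. Then
\begin{equation}\label{eq:bitsmax}
\bigl(1+4(p-1/2)^2\bigr)D\le2D',
\end{equation}
and, if $D'>0$,
\begin{equation}\label{eq:bitsinfo}
\mathrm I(\zeta;\xi)\ge D'\,g(D/D').
\end{equation}
\end{lemma}

\begin{proof}
Complementing both bits changes neither statement, so we may assume $p+q\le1$. Inequality \eqref{eq:bitsmax} follows from $D\le p+q$ and the identity
\[
2D'-\bigl(1+4(p-1/2)^2\bigr)(p+q)=4p^2(1-p-q).
\]

Inequality \eqref{eq:bitsinfo} is trivial if $D\le D'$, so let $t=(D-D')/2>0$. Write $\pi_{uv}=\Pr[\zeta=u]\Pr[\xi=v]$. The outcomes $01,10,00,11$ of $(\zeta,\xi)$ have probabilities
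\[
\pi_{01}+t,\qquad\pi_{10}+t,\qquad\pi_{00}-t,\qquad\pi_{11}-t .
\]
In particular $\pi_{01}\pi_{10}=\pi_{00}\pi_{11}\ge t^2>0$. With $\varphi(s)=(1+s)\ln(1+s)-s$, we have
\[
\mathrm I(\zeta;\xi)=\pi_{01}\varphi\Bigl(\frac t{\pi_{01}}\Bigr)+\pi_{10}\varphi\Bigl(\frac t{\pi_{10}}\Bigr)
+\pi_{00}\varphi\Bigl(\frac{-t}{\pi_{00}}\Bigr)+\pi_{11}\varphi\Bigl(\frac{-t}{\pi_{11}}\Bigr).
\]
Since $\varphi$ is convex and $\pi_{01}+\pi_{10}=D'$, the first two terms sum to at least $D'\varphi(2t/D')$.

For the last two terms, use $\varphi(-s)=\sum_{e\ge2}s^e/(e(e-1))$, valid for $0\le s\le1$. Note that $\sqrt{\pi_{00}\pi_{11}}=\sqrt{\pi_{01}\pi_{10}}\le D'/2$. By the AM--GM inequality, these terms sum to
\[
\sum_{e\ge2}\frac{t^e\,(\pi_{00}^{1-e}+\pi_{11}^{1-e})}{e(e-1)}
\ge\sum_{e\ge2}\frac{2t^e\,(D'/2)^{1-e}}{e(e-1)}=D'\varphi(-2t/D').
\]
It remains to observe that $\varphi(s)+\varphi(-s)=g(1+s)$ and $1+2t/D'=D/D'$.
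\end{proof}

\lemround*

\begin{proof}
For $i\in I$, let $X_i=\{\bx\in X\colon\hd(\bx,\bz_i)\le\mu\}$, and ignore the indices with $X_i=\emptyset$. Put $F_i=\max_{\bx\in X_i}\hd(\bx,\bc_i)$. Then $\cost(X,C)\le\max_iF_i$. We show that $\E F_i\le M$ and $\operatorname{Var}F_i\le\mu$. By Chebyshev's inequality, each $F_i$ then exceeds $M+2\sqrt{k\mu}$ with probability at most $1/(4k)$, and the lemma follows by a union bound.

Fix $i$. The bits $\bc_i[j]$ are independent and have means $\bz_i[j]$. Let $\bx^*$ be the lexicographically first vector of $X_i$ at distance $F_i$ from $\bc_i$. This vector is random. Let $D_j$ and $D_j'$ be the quantities of Lemma~\ref{lem:bits} for the pair $(\bc_i[j],\bx^*[j])$. Then
\begin{equation}\label{eq:sums}
\sum_jD_j=\E F_i,\qquad\sum_jD_j'=\E\,\hd(\bx^*,\bz_i)\le\mu .
\end{equation}

For (a), independence and the subadditivity of conditional entropy give
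\[
\ln n\ge\mathrm I(\bc_i;\bx^*)=\sum_j\mathrm H(\bc_i[j])-\mathrm H(\bc_i\mid\bx^*)\ge\sum_j\mathrm I(\bc_i[j];\bx^*[j]).
\]
By \eqref{eq:bitsmax}, $D_j\le2D_j'$. For each $j$ with $D_j'>0$, put weight $D_j'/\mu$ on the point $D_j/D_j'\in[0,2]$, and put the rest of a unit weight on $0$. By \eqref{eq:sums}, this distribution has mean $\E F_i/\mu$. Jensen's inequality and \eqref{eq:bitsinfo} yield
\[
g\Bigl(\frac{\E F_i}\mu\Bigr)\le\frac1\mu\sum_{j\colon D_j'>0}D_j'\,g(D_j/D_j')\le\frac{\ln n}\mu .
\]
Hence $\E F_i\le\alpha(\ln n/\mu)\mu$.

For (b), inequality \eqref{eq:bitsmax} gives $(1+4\tau^2)D_j\le2D_j'$ if $j$ is not $\tau$-balanced. If $j$ is $\tau$-balanced, then $D_j\le2D_j'$ and $D_j\le1$ give $(1+4\tau^2)D_j\le2D_j'+4\tau^2$. Summing over $j$, we get $(1+4\tau^2)\E F_i\le2\mu+4\tau^2s$.

For the variance, let $F_i^{(j)}$ be the value of $F_i$ after resampling bit $j$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\operatorname{Var}F_i\le\frac12\sum_j\E(F_i-F_i^{(j)})^2$. Flipping one bit changes $F_i$ by at most $1$. So, for any $\bx\in X_i$,
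\[
\operatorname{Var}F_i\le\sum_j\bz_i[j](1-\bz_i[j])\le\hd(\bx,\bz_i)\le\mu .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

A \emph{2-CSP} $\Pi$ has a set $V$ of variables, an alphabet $\Sigma$, and constraints on pairs of variables. It is \emph{$b$-list satisfiable} if there are sets $B_v\subseteq\Sigma$ of size at most $b$ such that every constraint, say on $(u,v)$, is satisfied by some pair in $B_u\times B_v$.

\begin{proposition}[{\cite[Theorem~14 and Corollary~15]{GRS}}]\label{prop:baby}
For every fixed $b$, it is W[1]-hard, with parameter $|V|$, to distinguish satisfiable 2-CSPs from those that are not $b$-list satisfiable.
\end{proposition}

Fix positive integers $q$ and $\ell$, and let $t=2^{\ell+1}$. A \emph{block} is a nonempty set of at most $t$ variables. A \emph{local solution} of a block $U$ is a map $U\to\Sigma$ that satisfies all constraints inside $U$. Two local solutions \emph{conflict} if they differ on a common variable. The next lemma is proved by an induction in the style of \cite{BK,GRS}.

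\begin{lemma}\label{lem:conflict}
Suppose that $\Pi$ is not $2^\ell q\ell^2$-list satisfiable. Let every block $U$ have a list of local solutions $f_{U,1},\dots,f_{U,\ell}$, possibly with repetitions. Then there are distinct blocks $U_1,\dots,U_q$ such that any two local solutions from the lists of two different $U_j$ conflict.
\end{lemma}

\begin{proof}
Let $t_s=2^{\ell-s+1}-2$ and $b_s=2^{\ell-s}q\ell^2$. We choose variables $v_1,\dots,v_\ell$ so that the following holds for $s=0,\dots,\ell$.
\begin{quote}
$(P_s)$ For all $W\subseteq V$ and $B\subseteq\Sigma$ with $|W|\le t_s$ and $|B|\le b_s$, there is a block $U\supseteq W\cup\{v_1,\dots,v_s\}$ with $f_{U,i}(v_i)\notin B$ for all $i\le s$.
\end{quote}
Statement $(P_0)$ holds because $t_0\le t$. Assume $(P_s)$ for some $s<\ell$, and suppose that $(P_{s+1})$ fails for every choice $v$ of $v_{s+1}$. Let $W_v$ and $B_v$ witness this failure.

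Consider a constraint on $(u,v)$. Apply $(P_s)$ to $W=W_u\cup W_v\cup\{u,v\}$ and $B=B_u\cup B_v$, which is allowed since $t_s=2t_{s+1}+2$ and $b_s=2b_{s+1}$. The resulting block $U$ meets all requirements of $(P_{s+1})$ for $u,W_u,B_u$ other than the one for $i=s+1$. So that one fails, which means $f_{U,s+1}(u)\in B_u$. Likewise $f_{U,s+1}(v)\in B_v$. As $f_{U,s+1}$ is a local solution, these two values satisfy the constraint. The sets $B_v$ thus show that $\Pi$ is $b_0$-list satisfiable, a contradiction. This establishes $(P_\ell)$.

Now choose $U_1,\dots,U_q$ in order. To obtain $U_j$, apply $(P_\ell)$ with $W=\emptyset$ and
\[
B=\{f_{U_{j'},i'}(v_i)\colon j'<j,\ i,i'\in[\ell]\}.
\]
Then $f_{U_j,i}$ and $f_{U_{j'},i'}$ differ on $v_i$ whenever $j'<j$. The blocks are distinct because no local solution conflicts with itself.
\end{proof}

We also need a small set of strings that penalizes every center far from a given code. The idea of adding nearly antipodal strings comes from Cygan et al.~\cite{Cygan}. Here we need the precise exponent in the number of these strings.

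\begin{lemma}\label{lem:test}
Fix rationals $\beta,\eta\in(0,1)$. Let $N$ be sufficiently large, with $(1+\beta)N/2$ an integer, and let $\cC\subseteq\{0,1\}^N$ have size at most $e^{\eta^2N}$. In time $2^{\OO(N)}$ one can construct $G\subseteq\{0,1\}^N$ with $|G|\le5N^2e^{g(1+\beta)N/2}$ such that
\begin{enumerate}
\item[(i)] $\hd(\bx,\bw)\le(1/2+2\eta)N$ for all $\bx\in G$ and $\bw\in\cC$;
\item[(ii)] if $\bz\in\{0,1\}^N$ has $\hd(\bz,\bw)\ge(1/2-\eta)N$ for all $\bw\in\cC$, then $\hd(\bx,\bz)=(1+\beta)N/2$ for some $\bx\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\bx$ \emph{admissible} if it satisfies the inequalities in (i), and call $\bz$ \emph{far} if it satisfies the hypothesis of (ii). Let $p=(1+\beta)/2$. Fix a far $\bz$, and obtain $\bx$ by flipping each bit of $\bz$ independently with probability $p$. For $\bw\in\cC$,
\[
\E\,\hd(\bx,\bw)=N/2+\beta\bigl(N/2-\hd(\bz,\bw)\bigr)\le(1/2+\eta)N .
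\]
By Hoeffding's inequality, $\bx$ fails to be admissible with probability at most $|\cC|e^{-2\eta^2N}\le e^{-\eta^2N}$. For large $N$ this is at most $1/(2N+2)$.

The integer $pN$ is the mode of $\hd(\bx,\bz)$, so
\[
\Pr[\hd(\bx,\bz)=pN]=\binom N{pN}2^{-N}e^{g(1+\beta)N/2}\ge\frac1{N+1}.
\]
Conditioned on this event, $\bx$ is uniform on the sphere of radius $pN$ around $\bz$. Hence at least half of this sphere is admissible. That amounts to at least $\pi2^N$ strings, where $\pi=e^{-g(1+\beta)N/2}/(2N+2)$.

By averaging, for any nonempty set of far strings, some admissible string is at distance $pN$ from at least a $\pi$ fraction of them. We find such a string by exhaustive search, add it to $G$, and repeat on the remaining far strings. After $\lceil N/\pi\rceil$ rounds at most $2^Ne^{-N}<1$ remain.
\end{proof}

\thmhard*

\begin{proof}
Choose a rational $\beta$ with $a<1+\beta<\alpha(\lambda)$, so that $g(1+\beta)<\lambda$. Choose a positive integer $q$ such that $\eta=1/q$ satisfies
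\begin{equation}\label{eq:eta}
10\eta<1+\beta-a .
\end{equation}
Let $\ell=2q^2$ and $t=2^{\ell+1}$. All these numbers are constants. We reduce from Proposition~\ref{prop:baby} with $b=2^\ell q\ell^2$.

Let $\cB$ be the set of blocks of the given instance $\Pi$. If some block has no local solution, then $\Pi$ is unsatisfiable and we output a fixed no-instance. So assume that every block has one. Put
\[
T=2q|\cB|,\qquad \mathcal E=\cB\times[T],\qquad r=|\mathcal E|=|V|^{\OO(1)} .
\]
The elements of $\mathcal E$ are \emph{copies} of blocks. For a sufficiently large constant $c$, let $L$ be the least even integer with $L\ge c\ln(2|V||\Sigma|)$ for which $(1+\beta)qL/2$ is an integer. Set
\[
N=qL,\qquad d=(1/2+2\eta)N .
\]
Then $d$ is an integer and $L\le d\le N$.

\paragraph*{The code.}
Let $\theta=\eta/2$. By Hoeffding's inequality, a ball of radius $(1/2-\theta^2)L$ contains at most an $e^{-2\theta^4L}$ fraction of $\{0,1\}^L$. So for large $c$ we can greedily choose $|\Sigma|^t$ codewords with pairwise distances at least $(1/2-\theta^2)L$. For each block, we assign distinct codewords $\operatorname{enc}(f)$ to its local solutions $f$.

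At most $\ell$ codewords lie within distance $(1/2-\theta)L$ of any string. This is the Johnson bound, and we recall its proof. View strings as unit vectors with entries $\pm L^{-1/2}$, and suppose that there are $s$ such codewords. Their sum has inner product at least $2\theta s$ with the given string, and squared length at most $s+2\theta^2s^2$. Thus $4\theta^2s^2\le s+2\theta^2s^2$, and $s\le1/(2\theta^2)=\ell$.

A \emph{window} is a set $S\subseteq\mathcal E$ consisting of one copy each of $q$ distinct blocks $U_1,\dots,U_q$. Let $\cC_S\subseteq\{0,1\}^N$ consist of the concatenations $\operatorname{enc}(f_1)\cdots\operatorname{enc}(f_q)$, where $f_j$ is a local solution of $U_j$ and no two of them conflict. For large $c$ we have $|\cC_S|\le|\Sigma|^{tq}\le e^{\eta^2N}$. Let $G_S$ be the set that Lemma~\ref{lem:test} gives for $\cC_S$.

\paragraph*{The matrix.}
Each copy $e\in\mathcal E$ has $H=2d(r+1)+1$ \emph{tag rows} and $L$ \emph{data rows}. There are also $d$ \emph{spare rows}. A column has \emph{type} $S\subseteq\mathcal E$ if it is $1$ on the tag rows of the copies in $S$ and $0$ on all other tag rows. The matrix $\bA$ has the following columns, with all unspecified entries equal to $0$:
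\begin{itemize}
\item for each $e\in\mathcal E$, one column of type $\{e\}$;
\item for each window $S$ and each $\bx\in G_S$, one column of type $S$ that equals $\bx$ on the data rows of $S$;
\item one column of type $\emptyset$ that is $1$ on the spare rows.
\end{itemize}
Since $N=\OO(\log(2|V||\Sigma|))$, the construction takes polynomial time. There are at most $r^q$ windows, so for large $c$,
\[
\ln n\le g(1+\beta)N/2+\OO(\log N+\log|V|)\le\lambda N/2\le\lambda d .
\]

The tag rows force the shape of every good approximation. Below, a \emph{sum} of binary vectors means their XOR for GF(2)-rank and their OR for Boolean rank.

\begin{claim}\label{cl:tags}
Let $\bB$ have rank at most $r$ and $\|\bA-\bB\|_1\le2d$. There are binary vectors $\bu_e$, $e\in\mathcal E$, such that $\bu_e$ has at most $2d$ ones outside the tag rows of $e$, and every column of $\bA$ of type $S$ is approximated in $\bB$ by the sum of the $\bu_e$ with $e\in S$.
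\end{claim}

\begin{proof}
Over GF(2), let $\bu_e$ be the column of $\bB$ that approximates the column of type $\{e\}$. On the tag rows, the sum of the $\bu_e$ over $e\in S'$ is within distance $2dr<H$ of the pattern of type $S'$. So this sum is nonzero for $S'\ne\emptyset$, and the $r$ vectors $\bu_e$ form a basis of the column space of $\bB$. If the sum over $S'$ approximates a column of type $S$, then the patterns of types $S$ and $S'$ are within distance $2dr+2d<H$. Hence $S'=S$.

In the Boolean case, there are $r$ generators such that every column of $\bB$ is the OR of some of them. The approximation of the column of type $\{e\}$ has at least $H-2d>2dr$ ones on the tag rows of $e$. So one of its generators, which we call $\bu_e$, has more than $2d$ ones there. It has at most $2d$ ones elsewhere. The vectors $\bu_e$ are therefore distinct, and they are all the generators. The approximation of a column of type $S$ cannot use $\bu_e$ with $e\notin S$, as this would cause more than $2d$ errors. It must use each $\bu_e$ with $e\in S$, because the other generators cover at most $2dr<H-2d$ tag rows of $e$.
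\end{proof}

\paragraph*{Case 1: $\Pi$ is satisfiable.}
Let $\sigma$ be a satisfying assignment. For a copy $e$ of a block $U$, let $\bu_e$ be $1$ on the tag rows of $e$, equal to $\operatorname{enc}(\sigma|_U)$ on the data rows of $e$, and $0$ elsewhere. Approximate each column of type $S$ by the sum of the $\bu_e$ with $e\in S$. The supports are disjoint, so the resulting matrix has rank at most $r$ in both senses.

The error is at most $L\le d$ in a column of type $\{e\}$, at most $d$ in a window column by Lemma~\ref{lem:test}(i), and $d$ in the column of type $\emptyset$. By Claim~\ref{cl:tags}, an optimal matrix also approximates that last column by zero. Hence $\opt=d$.

\paragraph*{Case 2: $\Pi$ is not $b$-list satisfiable.}
Suppose that $\opt\le ad$. Since $a<2$, Claim~\ref{cl:tags} gives vectors $\bu_e$ for an optimal matrix.

Choose one copy $e(U)$ of each block $U$, uniformly and independently. A one of $\bu_{e(U)}$ is \emph{stray} if it lies in a data row of $e(U')$ for some $U'\ne U$. The expected total number of stray ones is at most $|\cB|\cdot2d/T\le\eta N$. Fix a choice with at most $\eta N$ of them.

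Let $\bz_U$ be the restriction of $\bu_{e(U)}$ to the data rows of $e(U)$. List the local solutions $f$ of $U$ with $\hd(\bz_U,\operatorname{enc}(f))\le(1/2-\theta)L$. There are at most $\ell$, and we pad the list to length $\ell$ with arbitrary local solutions. Lemma~\ref{lem:conflict} gives blocks $U_1,\dots,U_q$. Let $S=\{e(U_1),\dots,e(U_q)\}$, and let $\bz$ be the string formed by the $\bz_{U_j}$ on the data rows of $S$.

A word $\bw\in\cC_S$ encodes $q$ local solutions without conflicts. So at most one of them belongs to the list of its block, and
\[
\hd(\bz,\bw)\ge(q-1)(1/2-\theta)L=(1-\eta)^2N/2\ge(1/2-\eta)N .
\]
By Lemma~\ref{lem:test}(ii), some $\bx\in G_S$ has $\hd(\bx,\bz)=(1+\beta)N/2$. The column of $\bA$ built from $S$ and $\bx$ is approximated by the sum of the $\bu_e$ with $e\in S$. On the data rows of $S$, this sum can differ from $\bz$ only where there is a stray one. By \eqref{eq:eta} and $a<2$, the error in this column is at least
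\[
(1+\beta)N/2-\eta N>aN/2+4\eta N\ge ad .
\]
This is a contradiction, so $\opt>ad$.
\end{proof}

\section{Applications}\label{sec:applications}

We first recall the encoding of \cite{FGLPS,FGPS}, which turns Theorem~\ref{thm:center} into Theorems~\ref{thm:curve} and~\ref{thm:two}.

\paragraph*{GF(2)-rank and Boolean rank.}
For $\bu,\bv\in\{0,1\}^r$, let $\bu\cdot\bv$ be the inner product over GF(2) or over the Boolean semiring, according to the rank in question. Index $k=2^r$ centers by the vectors $\bv\in\{0,1\}^r$. Let $X$ be the set of columns of $\bA$, and at every position use the relation
\[
R=\bigl\{(\bu\cdot\bv)_{\bv\in\{0,1\}^r}\colon\bu\in\{0,1\}^r\bigr\}.
\]
The solutions are exactly the tuples $(\mathbf U\bv)_{\bv}$ with $\mathbf U\in\{0,1\}^{m\times r}$. A matrix has rank at most $r$ exactly when all its columns occur in one such tuple. So the two problems have the same optimum. Replacing each column of $\bA$ by its nearest center turns a solution into a matrix of the same cost, in time $\OO(2^rmn)$. Since $\rho=1$, $|X|\le n$, and $\alpha$ is nondecreasing, Theorems~\ref{thm:curve} and~\ref{thm:two} follow. The same encoding and Theorem~\ref{thm:hard} show that the ratios in Theorem~\ref{thm:center} are optimal.

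\paragraph*{Projective and ordinary $k$-center.}
In \textsc{Binary Projective $k$-Center} \cite{FGPS}, one chooses $k$ subspaces over GF(2) of dimension at most $r$ so as to minimize the largest distance from an input vector to their union. This is \rcenter with $k2^r$ centers, where the relation is the $k$-fold Cartesian power of $R$. Ordinary $k$-center in the Hamming cube uses the relation $\{0,1\}^k$. Both have $\rho=1$, so Theorem~\ref{thm:center}(a) and the bound $\alpha(\lambda)\le1+\sqrt\lambda$ give the following.

\begin{corollary}
For every $\varepsilon\in(0,1)$, a randomized algorithm finds a solution of cost at most
\[
(1+\varepsilon)\opt+\sqrt{\opt\cdot\ln n}
\]
in time $2^{\OO(k^42^{4r}\varepsilon^{-3})}mn$ for \textsc{Binary Projective $k$-Center}, and in time $2^{\OO(k^4\varepsilon^{-3})}mn$ for $k$-center in the Hamming cube.
\end{corollary}

The projective problem contains the GF(2) case of \eqref{eq:problem}, so its threshold for the parameter $k+r$ is again given by $\alpha$. Our reduction relies on the relations between the centers, and it does not determine the threshold for ordinary $k$-center.

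\end{document}
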